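# Global Objectives in the Multi-armed Bandit: A Characterization of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that in a stochastic multi-armed bandit the decision-maker is paid a function $f$ of the vector of total rewards collected from the $K$ arms in $T$ pulls. The minimax regret has order $\sqrt T$ when $f$ is the sum, and Ozbay and Kamble showed that it has order $T^{2/3}$ when $f$ is the maximum. We determine it for every nondecreasing, homogeneous, Lipschitz $f$, without assuming concavity, symmetry or smoothness. Up to factors depending only on $K$ and an additive $O(\log T)$, it equals a deterministic quantity defined by a level set of $f$, and one explore-then-commit policy attains it. For piecewise linear $f$ we deduce a complete classification. The regret is $O(1)$, or $\Theta(\sqrt T)$, or one of an infinite sequence of rates $T^{2/3},\ T^{4/7}(\log T)^{1/7},\ T^{8/15}(\log T)^{1/5},\dots$. A combinatorial invariant of $f$ selects the rate, and every rate occurs. We also settle the worst-case part of Ozbay and Kamble's question on $L^p$ objectives: the regret is $\Theta(T^{1-p})$ for $p<1$ and $\Theta(T^{2/3})$ for $p>1$.

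## 1. Introduction

In the stochastic multi-armed bandit problem (Lai and Robbins 1985), a decision-maker spends $T$ pulls on $K$ arms with unknown reward distributions. The classical objective is the total reward, and the cost of exploration under this objective is well understood (Lattimore and Szepesvári 2020).

In many allocation problems it also matters which arms earned the rewards. The payoff is then a *global objective* $f(U_1,\dots,U_K)$, where $U_i$ is the total reward of arm $i$. Three examples follow.

1. **Grooming a few providers.** A platform assigns onboarding jobs to new workers but will have demand only for the best-rated ones. Ozbay and Kamble (2020) model this by the largest total, and also propose the average of the $m$ largest totals and the $m$-th largest total.

2. **Certification in tiers.** A platform displays $k$ badge levels and credits each worker with the highest level reached. If the levels are set after onboarding to maximize the total credit, the payoff is
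$$f_k(u)=\max\Big\{\sum_i y_i:\ 0\le y\le u,\ y\text{ takes at most }k\text{ distinct nonzero values}\Big\}.$$

3. **Balanced development.** A training program that cares about all its trainees may use $(\sum_i u_i^p)^{1/p}$ with $p<1$.

Ozbay and Kamble proved that the max objective has minimax regret of order $K^{1/3}T^{2/3}$, up to a factor $\sqrt{\log K}$. They closed by asking about general global objectives, and in particular about the regret of the $L^p$ objective as $p$ varies. The underlying question is which property of an objective determines the cost of learning. We answer it for the worst-case regret.

**General objectives.** We treat the bandit as a purchasing problem with unknown prices. A unit of reward from an arm of mean $\mu_i$ costs $1/\mu_i$ pulls, and purchases cannot be undone. Every instance has a specific bundle of rewards that any good policy must buy in order to learn the prices. The minimax regret is the smallest tolerance at which this bundle can always be completed to a near-optimal outcome (Theorems 1 and 2).

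**Piecewise linear objectives.** The sum and the max might suggest a dichotomy between $\sqrt T$ and $T^{2/3}$. In fact there is an infinite hierarchy between them, with rates
$$r_k(T)=T^{\frac{2^k}{2^{k+1}-1}}\,(\log T)^{\frac{2^{k-1}-1}{2^{k+1}-1}},\qquad k=1,2,\dots$$
Apart from $1$ and $\sqrt T$, no other rate is possible (Theorem 3). The $k$-tier objective has regret $\Theta(r_k(T))$ whenever $K>k$.

**The $L^p$ frontier.** Every monotone norm other than a weighted sum has regret $\Theta(T^{2/3})$. For $p<1$ the $L^p$ objective is not Lipschitz, and a separate argument gives $\Theta(T^{1-p})$ (Theorem 4). Thus a mild preference for balance makes learning cheaper than under the sum, while a strong one makes it more expensive than under the max.

**Organization.** Section 2 contains the model and the general characterization. Section 3 classifies piecewise linear objectives, Section 4 treats specific families, and Section 5 concludes. All proofs are in the Appendix.

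### 1.1. Related literature

**Non-standard objectives in online learning.** Our model and notion of regret are those of Ozbay and Kamble (2020), the closest earlier work. Even-Dar et al. (2009) study global costs with full information. Agrawal and Devanur (2014) obtain $\tilde O(\sqrt T)$ regret for concave Lipschitz objectives of vector rewards. Berthet and Perchet (2017) obtain slow and fast rates for classes of convex losses of the pull frequencies. These last two works rely on convexity and bound the regret over a class of objectives, whereas our bounds match for each individual objective. The $p$-mean regret of Krishna et al. (2024) aggregates across rounds rather than arms and is a different problem.

**Classification of learning problems.** Finite partial monitoring games have regret $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al. 2014). Theorem 3 is an analogue for global objectives. Lattimore (2022) finds further exponents, including $4/7$, in variants of partial monitoring, and Foster et al. (2021) give a general complexity measure for additive rewards. In our setting the feedback is ordinary bandit feedback, and the difficulty is that the value of a pull depends on later pulls.

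**Batched bandits.** The rate $r_k(T)$, including its logarithm, equals the upper bound of Perchet et al. (2016, Theorem 3) for two-armed bandits with $k+1$ batches. Our grid (6) is modeled on theirs. Our policies have no batch constraint, and our lower bounds hold against fully adaptive policies.

**Pure exploration and elimination.** Our policy uses phased elimination (Even-Dar et al. 2006) of candidate solutions, as in combinatorial and linear pure exploration (Chen et al. 2017, Fiez et al. 2019). Its confidence levels scale with the cost of an error, an idea of Audibert and Bubeck (2009) and Auer and Ortner (2010). The lower bound uses a change of measure in the manner of Lai and Robbins (1985).

## 2. Model and general objectives

Let $K,T\ge2$. Arm $i$ gives i.i.d. rewards from an unknown distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$, independently of the other arms. Let $S_i(n)$ be the sum of its first $n$ rewards. A policy, possibly randomized, pulls arm $i$ a total of $N_i$ times and collects $U_i=S_i(N_i)$, where $\sum_iN_i=T$.

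An *objective* is a nonzero, nondecreasing, Lipschitz function $f:\mathbb R_+^K\to\mathbb R_+$ with $f(tu)=tf(u)$ for $t\ge0$. We scale it so that $|f(u)-f(u')|\le\|u-u'\|_1$. Regret is measured against the best policy that knows $\nu$:
$$\mathrm{Reg}_T(\pi,\nu)=\sup_{\pi'}\mathbb E^{\pi'}_\nu f(U)-\mathbb E^\pi_\nu f(U),\qquad \mathrm{Reg}^*_T=\inf_\pi\sup_\nu\mathrm{Reg}_T(\pi,\nu).$$
The regret is continuous in $\nu$ in total variation, so we may assume that all means are positive.

**Plans and prices.** A *plan* is an element of $A=\{a\in\mathbb R_+^K:f(a)\ge1\}$. A vector $a$ *uses* arm $i$ if $a_i>0$. Let $P$ be the convex hull of $A$. For a positive vector $w$, let $h(w)=\min_{a\in A}\langle w,a\rangle$, the expenditure function of consumer theory. Define
$$v=v(\mu)=\max_{y\ge0,\ \sum_iy_i=1}f(\mu_1y_1,\dots,\mu_Ky_K),\qquad V=Tv,\qquad q_i=v/\mu_i .$$
Note that $V\le T$. The *price* $q_i$ is the value of the time needed to collect a unit of reward from arm $i$. Homogeneity gives $h(q)=1$. The *gap* of $a\in P$ is $\Delta(a)=\langle q,a\rangle-1\ge0$, and a plan of gap zero is *optimal*. To *track* a plan $a$ is to always pull, among the arms it uses, one with the smallest current ratio $U_i/a_i$.

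**Proposition 1.** *For every policy, $V-\mathbb Ef(U)=\mathbb E[\langle q,U\rangle-f(U)]$, and the quantity in brackets is nonnegative. Tracking an optimal plan gives $\mathbb Ef(U)\ge V-K$.*

The proof is in Appendix A.1. Up to an additive $K$, regret is therefore expected overspending.

**The cost of learning the prices.** Let $e_i$ be the $i$-th unit vector and $\log^+x=\log\max(x,1)$. Define
$$B_i(s)=2-h(q+sq_ie_i)-h(q-sq_ie_i),\qquad M_i(\delta)=\sup_{0<s\le1/4}\frac1{s^2}\log^+\frac{B_i(s)}{\delta}.$$
Here $B_i(s)$ measures the relative loss from not knowing whether price $i$ is a fraction $s$ above or below $q_i$. Deciding this reliably enough to keep the expected loss below $\delta$ takes about $M_i(\delta)$ units of reward from arm $i$. Both quantities depend on the instance only through $q$.

**Definition 1.** A number $R>0$ is *affordable* if for every $\mu\in(0,1]^K$ there is a plan $a$, called a *witness*, such that
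$$Va_i\ge M_i(R/V)\ \text{ for all }i,\qquad\text{and}\qquad V\Delta(a)\le R.$$
Let $\Phi_T$ be the infimum of the affordable numbers.

Since $M_i$ is nonincreasing, every $R>\Phi_T$ is affordable. The definition involves only the set $A$ and the horizon $T$.

### 2.1. Lower Bound

**Theorem 1.** *For every objective, $\mathrm{Reg}_T^*\ge\Phi_T/(4096K^2)-K$.*

The proof is in Appendix B.1. No outcome is good under both perturbations of price $i$, so a policy with small regret must sample arm $i$ enough to tell them apart. With positive probability it does so for all arms while overspending little. Its own outcome then provides a witness.

### 2.2. Explore-then-Commit over Plans (PLAN-ETC)

The policy must buy the bundle $M$ without knowing the prices that define it. It keeps a shrinking set of candidate plans, and it samples each arm according to how much the candidates disagree about that arm.

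**Algorithm 1 (PLAN-ETC).**

**Input:** $f$, $T$ and a target $R\ge1$.

**Define:** $\eta=1/(1000K)$, $\kappa=2400K^2\log(8K)$, $\lambda=25000\kappa$, and
$$L=\max\{3\eta^{-2}\log(2KT^2),\ 8000\kappa(1+\log_2T)\}.$$

**Procedure** (stopped after $T$ pulls):

- **Calibration Phase.** Pull every arm once per round, until a round ends with $f(U)\ge L$. Let $\tilde\mu$ be the vector of empirical means and $\tilde v=v(\tilde\mu)$. Let $I=\{i:\tilde\mu_i\ge\tilde v/4\}$ and $\tilde q_i=\tilde v/\tilde\mu_i$ for $i\in I$. Let $P_I$ be the convex hull of the plans that use only arms in $I$. Set
$$D_0=\{a\in P_I:\langle\tilde q,a\rangle\le3\},\qquad J=\lfloor\log_2(T\tilde v/(2\lambda R))\rfloor.$$

- **Explore Phase.** For $j=0,\dots,J-1$, with $\tau_j=2^{-j}$ and $\ell_j=J-j+1$:
  1. For $i\in I$, let $d_{ij}=\sup_{a,b\in D_j}(a_i-b_i)$ and $x_{ij}=\kappa\ell_j(\tilde q_id_{ij}/\tau_j)^2$.
  2. Record a plan $a\in A\cap D_j$ such that $x_{ij'}\le L+T\tilde va_i/20$ for all $i\in I$ and $j'\le j$. If there is none, enter the Commit Phase.
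  3. Pull each $i\in I$ until it has had at least $x_{ij}/\tilde\mu_i$ pulls since calibration. Let $\hat\mu_i$ be its average reward since calibration, and let $\hat q_i=\tilde v/\hat\mu_i$. If some $\hat\mu_i=0$, enter the Commit Phase.
  4. Set $D_{j+1}=\{a\in D_j:\langle\hat q,a\rangle\le\inf_{b\in D_j}\langle\hat q,b\rangle+\tau_j\}$.

- **Commit Phase.** Track the last recorded plan. If there is none, play arbitrarily.

**Remark 1.** Step 2 is what handles nonconcavity. Apart from a logarithmic allowance, the policy buys only what one surviving plan can absorb. An estimation error may therefore lead to a worse plan, but it cannot leave a large amount of reward outside the final plan.

**Theorem 2 (PLAN-ETC performance).** *There is a constant $C$, depending only on $K$, such that for every objective and every instance, PLAN-ETC with $R=\Phi_T+1$ has regret at most $C(\Phi_T+\log T)$.*

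The proof is in Appendix C.1. Together, Theorems 1 and 2 give
$$\mathrm{Reg}_T^*+\log T\ \asymp\ \Phi_T+\log T$$
for all $f$ and $T$, with constants depending only on $K$.

## 3. The Case of Piecewise Linear Objectives

From now on $K$ and $f$ are fixed and $T\to\infty$. An objective is *piecewise linear* if $\mathbb R_+^K$ is a finite union of polyhedral cones on each of which $f$ is linear. Then $A$ is a finite union of sets $\mathrm{conv}(\Gamma)+\mathbb R_+^K$ with $\Gamma$ finite, and $P$ is a polyhedron whose vertices lie in $A$. The bounded faces of $P$ are exactly the sets on which a positive price vector is minimized. A face *uses* an arm if one of its points does.

**Definition 2.** A *flag of length $k$* consists of a vertex $a$ and bounded faces $F_1\subseteq\dots\subseteq F_k$ of $P$ containing $a$. It is *bridged* if there are points $b^j\in F_j$ such that $b^j$ uses every arm that $F_j$ uses, and
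$$\mathrm{conv}\{a,b^1,\dots,b^k\}\subseteq A .$$
The *depth* of $f$ is the smallest length of an unbridged flag, or $\infty$ if there is none.

A flag describes a best plan together with competitors at $k$ scales of closeness. A bridge lets the policy explore the arms of all these competitors at once, paying for each only in proportion to its gap. Repeated faces and faces equal to $\{a\}$ can be deleted from a flag, so a finite depth lies in $\{1,\dots,K-1\}$.

**Theorem 3 (Classification).** *Let $f$ be a piecewise linear objective.*

1. *If $P$ has one vertex, then $\mathrm{Reg}_T^*\le K$.*
2. *If $P$ has several vertices and the depth is infinite, then $\mathrm{Reg}_T^*=\Theta(\sqrt T)$.*
3. *If the depth is $k<\infty$, then $\mathrm{Reg}_T^*=\Theta(r_k(T))$.*

The proof is in Appendices B.2 and C.2.

For intuition, take the two-tier objective with three arms and a target regret $\delta T$. Let arm 2 trail arm 1 by a large multiple of $\delta$, and let arm 3 trail by $t\gg\delta$. The policy must collect about $\delta^{-2}$ from arm 2 and $t^{-2}\log T$ from arm 3. One tier goes to arm 1. So either the rewards of arm 3 go uncredited, at a cost of $t^{-2}\log T$, or arm 3 is raised to the level of arm 2, at a cost of $t\delta^{-2}$. The worst $t$ equates these costs. Setting them equal to $\delta T$ gives $\delta T=T^{4/7}(\log T)^{1/7}$.

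## 4. Applications to Specific Objectives

The first result shows that every finite depth occurs. Depth is unchanged when $f$ is rescaled.

**Proposition 2.** *For $1\le k<K$, the $k$-tier objective has depth $k$. For $1\le m<K$, the sum of the $m$ largest totals and the $m$-th largest total both have depth $1$.*

The next result does not require piecewise linearity.

**Corollary 1.** *Let $f$ be an objective.*

1. *In all cases, $\mathrm{Reg}_T^*=O(T^{2/3})$.*
2. *If $f$ is concave, then $\mathrm{Reg}_T^*=O(\sqrt T)$.*
3. *If $f$ is the restriction of a norm and is not linear on $\mathbb R_+^K$, then $\mathrm{Reg}_T^*=\Theta(T^{2/3})$.*
4. *If $f$ is semialgebraic, there are a rational $\alpha\in[0,2/3]$ and constants $c,C>0$ with $cT^\alpha-C\le\mathrm{Reg}_T^*\le CT^\alpha\log T$.*

Both results are proved in Appendix D. We finally describe the whole $L^p$ frontier.

**Theorem 4.** *For $f(u)=\|u\|_p$,*
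$$\mathrm{Reg}_T^*=\begin{cases}\Theta(T^{1-p}),&0<p<1,\\ \Theta(T^{1/2}),&p=1,\\ \Theta(T^{2/3}),&1<p\le\infty.\end{cases}$$

The case $p=1$ is classical, the case $p=\infty$ is due to Ozbay and Kamble, and Corollary 1 covers all $p>1$. The case $p<1$ is proved in Appendices B.3 and C.3. There the first unit of reward from an arm is worth about $T^{1-p}$, so an arm that never pays cannot be abandoned much before $T^{1-p}$ pulls. The rate is attained by always pulling the arm with the smallest current value of $N_i/(1+U_i)^p$.

## 5. Discussion and Conclusion

The cost of learning under a global objective is the cost of fitting the necessary exploration into a single near-optimal outcome. Concave objectives can always absorb this exploration cheaply, and nonlinear norms cannot. For piecewise linear objectives, the depth counts the scales of exploration needed to create an obstruction.

**Future directions.**

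1. **Many arms.** Our constants are not sharp in $K$. In particular, our theorems do not recover the factor $K^{1/3}$ known for the max objective.
2. **Computation.** We make no efficiency claim for PLAN-ETC, whose second step is a nonconvex feasibility problem.
3. **Other regimes.** We do not treat instance-dependent optimality, nonhomogeneous objectives, or the variant in which $m$ distinct arms must be pulled together.

## References

Agrawal, S. and Devanur, N. R. (2014). Bandits with concave rewards and convex knapsacks. *ACM EC*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer, P. and Ortner, R. (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997.

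Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*.

Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.

Even-Dar, E., Kleinberg, R., Mannor, S., and Mansour, Y. (2009). Online learning for global cost functions. *COLT*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105.

Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Krishna, A., John, P. G., Barik, A., and Tan, V. Y. F. (2024). p-Mean regret for stochastic bandits. arXiv:2412.10751.

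Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22.

Lattimore, T. (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Ozbay, E. and Kamble, V. (2020). Maximal objectives in the multi-armed bandit with applications. arXiv:2006.06853.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44(2):660–681.

# Appendix

The letters $c,C$ denote positive constants that may change from line to line. In Appendix C.1 they depend only on $K$. Elsewhere they may also depend on $f$.

## A. Establishing regret benchmarks

### A.1. Proof of Proposition 1

Since $h(q)=1$, homogeneity gives $f(u)\le\langle q,u\rangle$. Wald's identity gives $\mathbb E[q_iU_i]=v\,\mathbb EN_i$, and summing over $i$ proves the first claim.

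Apply $f(u)\le\langle q,u\rangle$ after zeroing the coordinates with $q_i>1$, and restore them using the Lipschitz property. This yields
$$f(u)\le\sum_i\min(q_i,1)u_i,\qquad\text{and hence}\qquad\Delta(a)\ge\sum_i(q_i-1)^+a_i\quad(a\in A).\tag{1}$$
In particular, optimal plans use only arms with $q_i\le1$.

While a plan $a$ is tracked, $\theta=\min_{i:a_i>0}U_i/a_i$ never decreases. At the end, $f(U)\ge\theta$, and every arm pulled during tracking has $U_i\le\theta a_i+1$. If $a$ is optimal and is tracked from the start, then $\langle q,U\rangle\le\theta+K\le f(U)+K$. ∎

### A.2. Basic properties of the exploration bundle

**Lemma 1.**

(a) *For $a,b\in P$, $\ B_i(s)\ge sq_i(a_i-b_i)-\Delta(a)-\Delta(b)$.*

(b) *$B_i(s)\le1-h(q-sq_ie_i)\le s$. Moreover $M_i(\delta)\le\delta^{-2}$, and $M_i(\delta)=0$ if $q_i\ge2$ or $\delta\ge1/4$. If $M_i(\delta)>0$, the supremum defining it is attained.*

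(c) *If $R>\Phi_T$, $\lambda\ge1$ and $\delta\ge\lambda R/V$, then some plan $a$ has $Va\ge\lambda M(\delta)$ and $\Delta(a)\le\delta$.*

(d) *Every positive $q$ with $h(q)=1$ is the price vector of an instance with $V=T\min_iq_i$.*

*Proof.* (a) Bound $h(q-sq_ie_i)$ by the cost of $a$, and $h(q+sq_ie_i)$ by the cost of $b$.

(b) The function $h$ is continuous, nondecreasing and homogeneous, and $q-sq_ie_i\ge(1-s)q$. This gives every claim except the one for $q_i\ge2$. In that case $(1-s)q_i\ge1$, so $h(q-sq_ie_i)\ge1$ by (1).

(c) The instance $\mu/\lambda$ has prices $q$ and value $V/\lambda$. Take its witness for the affordable number $\delta V/\lambda$.

(d) Take $\mu_i=(\min_lq_l)/q_i$. ∎

## B. Proofs of Lower Bounds

### B.1. Proof of Theorem 1

Fix a policy, and let $\rho$ be $K$ plus its worst-case regret. By Proposition 1, its expected overspending is at most $\rho$ on every instance. Put $\Lambda=512K^2$. We show that $R=8\Lambda\rho$ is affordable.

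Fix $\mu$, with prices $q$ and value $V$, and let $\delta=R/V$. If $\delta\ge1/4$, an optimal plan is a witness. Otherwise, run the policy on Bernoulli arms with means $\mu'=\mu/8$. This instance has prices $q$ and value $V'=V/8$, so $\delta=\Lambda\rho/V'$.

**The payoff is of order $V'$.** Let $Y=\sum_i\min(q_i,1)(U_i-\mu_i'N_i)$. This is the final value of a martingale started at zero, and $\mathbb EY^2\le\sum_iq_i\mu_i'\,\mathbb EN_i=V'$. By (1), the variable $V'+Y-f(U)$ is nonnegative, and its mean is at most $\rho$. Chebyshev's and Markov's inequalities at level $V'/4$ give
$$\mathbb P\big(f(U)\notin[V'/2,\,2V']\big)\le(16+4\rho)/V'\le20\delta/\Lambda\le1/8.\tag{2}$$

**Every arm is explored.** Suppose $M_i=M_i(\delta)>0$. Let $s$ attain the supremum, and write $B=B_i(s)$ and $q^\pm=q\pm sq_ie_i$. The nonnegative functions $g^\pm(u)=\langle q^\pm,u\rangle-h(q^\pm)f(u)$ satisfy
$$g^+(u)+g^-(u)=2\big(\langle q,u\rangle-f(u)\big)+Bf(u)\ge Bf(u).$$
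Hence the event $\{U_i\le M_i/4,\ f(U)\ge V'/2\}$ is covered by the two events
$$E^\pm=\{U_i\le M_i/4,\ g^\pm(U)\ge BV'/4\}.$$
Let $\mathbb P^\pm$ be the law when the mean $\alpha=\mu_i'$ is replaced by $\alpha'=\alpha/(1\pm s)\le1/6$. The prices become $q^\pm/h(q^\pm)$, so the overspending is $g^\pm(U)/h(q^\pm)\ge\frac45g^\pm(U)$. Therefore
$$\mathbb P^\pm(E^\pm)\le\frac{5\rho}{BV'}=\frac{5\delta}{\Lambda B}.$$

Generate the rewards of arm $i$ from its geometric waiting times between successes. The event $E^\pm$ is determined by the first $\lfloor M_i/4\rfloor+1$ waiting times, the other arms' rewards, and the policy's randomization. For one waiting time, the second moment under $\mathbb P^\pm$ of the likelihood ratio $d\mathbb P/d\mathbb P^\pm$ is
$$\sum_{n\ge0}\frac{\alpha^2(1-\alpha)^{2n}}{\alpha'(1-\alpha')^n}=\Big(1-\frac{(\alpha-\alpha')^2}{\alpha^2(1-\alpha')}\Big)^{-1}\le\frac1{1-3s^2}\le e^{4s^2}.$$
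Since $e^{s^2M_i}=B/\delta$, the Cauchy–Schwarz inequality gives
$$\mathbb P(E^\pm)^2\le\mathbb P^\pm(E^\pm)\,e^{s^2M_i+1/4}\le\frac8\Lambda=\frac1{(8K)^2}.$$

**A witness exists.** Over all arms, the events $E^\pm$ have total probability at most $1/4$. The overspending exceeds $4\rho$ with probability at most $1/4$. Together with (2), this shows that some outcome $u$ satisfies
$$u\ge M(\delta)/4,\qquad V'/2\le f(u)\le2V',\qquad\langle q,u\rangle-f(u)\le4\rho.$$
The plan $a=u/f(u)$ has $Va\ge M(\delta)$ and $\Delta(a)\le8\rho/V'\le\delta$. Thus $\Phi_T\le4096K^2\rho$. ∎

### B.2. Lower bounds in Theorem 3

By Theorem 1, it suffices to find unaffordable numbers of the stated orders.

**Several vertices.** The polyhedron $P$ has a bounded edge. Choose positive prices $q$ with $h(q)=1$ that are minimized on this edge, and take the instance of Lemma 1(d), so that $V\ge cT$. Lemma 1(a) gives $B_i(s)\ge cs$ for some $i$. Hence $M_i(\delta)\ge c/\delta^2$ for small $\delta$. A witness $b$ for $R=\varepsilon\sqrt T$ would satisfy
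$$V+R\ge V\langle q,b\rangle\ge q_iM_i(R/V)\ge cT/\varepsilon^2.$$
This fails when $\varepsilon$ is a small constant and $T$ is large.

**Depth $k$.** For a constant $\beta>0$, define
$$R=\beta^{-\frac{2^k-1}{2^{k+1}-1}}\,r_k(T),\tag{3}$$
$$t_0=\beta^{1/3}R/T,\tag{4}$$
$$t_1=\beta R^3/T^2,\tag{5}$$
$$t_{j+1}=\beta Rt_j^2/\log T\qquad(1\le j<k).\tag{6}$$
The numbers $z_j=\beta Rt_j/\log T$ satisfy $z_{j+1}=z_j^2$ for $j\ge1$. Therefore
$$t_k=\frac{\beta^{2^k-1}R^{2^{k+1}-1}}{T^{2^k}(\log T)^{2^{k-1}-1}}=1.$$
Since $R/\sqrt T$ grows at least as a positive power of $T$, so does every ratio $t_{j+1}/t_j$. Thus for large $T$ the sequence increases, and $t_{k-1}\to0$. Below, $c$ and $C$ do not depend on $\beta$, and $T$ is large given $\beta$.

Take an unbridged flag $a,F_1,\dots,F_k$, and put $F_0=\{a\}$. Choose positive vectors $w^j$ with $h(w^j)=1$ whose set of minimizers on $P$ is exactly $F_j$. Let
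$$q=\sum_{j=0}^kt_jw^j\Big/\sum_{j=0}^kt_j.$$
Then $h(q)=\langle q,a\rangle=1$ and $c\le q_i\le C$ for all $i$. Lemma 1(d) gives an instance with $V\ge cT$, so $\delta=R/V\le CR/T$. The gaps have two properties:

- Every point of $F_j$, $j\ge1$, has gap at most $Ct_{j-1}$.
- If $g\notin F_j$ belongs to one of the finite sets $\Gamma$ describing $A$, then $\Delta(g)\ge ct_j$.

Suppose $b$ is a witness, and choose $\Gamma$ with $b\in\mathrm{conv}(\Gamma)+\mathbb R_+^K\subseteq A$. If $a\notin\Gamma$, then $V\Delta(b)\ge cTt_0=c\beta^{1/3}R$.

If $a\in\Gamma$, consider the barycenters of the sets $\Gamma\cap F_j$. Together with $a$ they span a subset of $A$, but they cannot form a bridge. So for some $j\ge1$, some arm $i$ is used by $F_j$ and by no point of $\Gamma\cap F_j$. In particular $a_i=0$. Lemma 1(a) gives $B_i(s)\ge cs-Ct_{j-1}$. Taking $s$ to be a large multiple of $t_{j-1}$, we get
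$$M_i(\delta)\ge c\,t_{j-1}^{-2}\log^+(t_{j-1}/\delta).$$
Write $b=\sum_{g\in\Gamma}\omega_gg+y$ with convex weights $\omega$ and $y\ge0$. Only $y$ and the points $g\notin F_j$ contribute to $b_i$, so $\Delta(b)\ge ct_jb_i$. Consequently
$$V\Delta(b)\ge c\,t_j\,t_{j-1}^{-2}\log^+(t_{j-1}/\delta).$$
For $j=1$ and large $\beta$, this is at least $c\beta^{1/3}R$ by (4) and (5). For $j\ge2$ the logarithm is at least $c\log T$, so it is at least $c\beta R$ by (6).

In every case $V\Delta(b)>R$ once $\beta$ is large enough. Hence $R$ is not affordable. ∎

### B.3. Lower bound in Theorem 4 for $p<1$

Put $r=p/(1-p)$. By Hölder's inequality, $v=(\sum_i\mu_i^r)^{1/r}$, and $f(u)\le\langle q,u\rangle$ for $u$ supported on the arms of positive mean.

Let arm 1 always pay $1$, and let arms $3,\dots,K$ always pay $0$. Arm 2 pays $0$ in the first instance and is Bernoulli with mean $\varepsilon=8T^{p-1}$ in the second. Suppose a policy has regret at most $\rho$ in both. In the first instance $\mathbb EN_2\le\rho$. The two runs can be coupled until arm 2 first succeeds, so in the second instance a success is seen with probability at most $\varepsilon\rho$.

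Without a success, the payoff is at most $T$. Given the history up to the first success, the expectation of $\langle q,U\rangle$ is at most $Tv+q_2$. Since $v\le1+CT^{-p}$, this is at most $T+CT^{1-p}$. The policy's expected payoff in the second instance is thus at most $T+C\rho$.

An informed policy can pull arm 2 exactly $n=\lceil1/\varepsilon\rceil$ times and arm 1 otherwise. It sees a success with probability at least $0.6$. For large $T$ it therefore earns at least
$$T-n+0.6\,(T-n)^{1-p}\ge T+T^{1-p}/4.$$
Hence $\rho\ge T^{1-p}/4-C\rho$. ∎

## C. Proofs of Upper Bounds

### C.1. Proof of Theorem 2

The regret is at most $V$, so we may assume $V\ge C_0(R+L)$ for a large constant $C_0=C_0(K)$. Let $G$ be the event that
$$|S_i(n)-n\mu_i|\le\eta(n\mu_i+L)\quad\text{for all }i\text{ and all }n\le T.$$
Bernstein's inequality gives $\mathbb P(G^c)\le2KTe^{-\eta^2L/3}\le1/T$. We also use the maximal form of the Chernoff bound: for $0<\varepsilon\le1$ and $n_*>0$,
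$$\mathbb P\big(\exists n\ge n_*:\ |S_i(n)-n\mu_i|>\varepsilon n\mu_i\big)\le2e^{-n_*\mu_i\varepsilon^2/3}.\tag{7}$$

**Calibration.** On $G$, monotonicity, homogeneity and the Lipschitz property give
$$|f(S(n))-nf(\mu)|\le\eta nf(\mu)+L/1000.$$
Also $f(\mu)/K\le v\le f(\mu)\le K$. So calibration ends before time $T$, after $n_0$ rounds with
$$L/(2K)\le n_0v\le2L.$$
It follows that $|\tilde\mu_i-\mu_i|\le\eta\mu_i+v/500$. The function $v(\cdot)$ is nondecreasing, homogeneous and 1-Lipschitz in the maximum norm, so $|\tilde v-v|\le v/400$. These bounds imply
$$q_i\ge2\ \ (i\notin I),\qquad q_i\le5\ \ (i\in I),\qquad\frac{\tilde v}v,\ \frac{\tilde\mu_i}{\mu_i},\ \frac{\tilde q_i}{q_i}\in[0.98,1.02]\ \ (i\in I).\tag{8}$$

For the next two steps, condition only on a calibration history satisfying (8). The later rewards are then fresh i.i.d. samples. By (1), an optimal plan $a^*$ lies in $P_I$. Put $\delta=2^{-J}$. Then $1\le J\le\log_2T$ and $\lambda R/V\le\delta\le5\lambda R/V$.

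**Accuracy of elimination.** For $i\in I$, define
$$\sigma_i(\tau)=q_i\sup\{a_i-b_i:\ a,b\in P_I,\ \Delta(a)\le\tau,\ \Delta(b)\le\tau\},\qquad z_{ij}=\sigma_i(\tau_j)/\tau_j.$$
The plan $a^*+(\tau_j/q_i)e_i$ shows that $z_{ij}\ge1$. Shrinking toward $a^*$ shows that $\sigma_i(4\tau)\le4\sigma_i(\tau)$.

Let $E_j$ be the event that, for some $i\in I$ and some $n\ge\kappa\ell_jz_{ij}^2/(2\mu_i)$, the average of the first $n$ fresh samples of arm $i$ has relative error above $1/(20Kz_{ij})$. By (7),
$$\mathbb P(E_j)\le2K(8K)^{-\ell_j}\le4^{-\ell_j}.$$
Let $j^*$ be the first $j<J$ for which $E_j$ occurs, or $J-1$ if there is none. Then
$$\mathbb E\tau_{j^*}\le2\delta+\sum_{j<J}\tau_j4^{-\ell_j}\le3\delta.\tag{9}$$

We claim that every stage $j\le j^*$ that is reached satisfies
$$\{a\in P_I:\Delta(a)\le\tau_j\}\subseteq D_j\subseteq\{a\in P_I:\Delta(a)\le4\tau_j\}.\tag{10}$$
For $j=0$ this follows from (8). If (10) holds at $j$, then $\sigma_i(\tau_j)\le q_id_{ij}\le4\sigma_i(\tau_j)$, and so
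$$0.9\,\kappa\ell_jz_{ij}^2\le x_{ij}\le20\,\kappa\ell_jz_{ij}^2.\tag{11}$$
Suppose also that $j<j^*$, and let $\gamma=\tilde v/v$. By (11), the sample sizes in Step 3 are in the range covered by $E_j$. Thus $|\hat q_i-\gamma q_i|\le1.05\,q_i/(20Kz_{ij})$, which gives
$$|\langle\hat q-\gamma q,\,a-b\rangle|\le\tau_j/4\qquad(a,b\in D_j).$$
Since $a^*\in D_j$, the estimated gap $\langle\hat q,a\rangle-\inf_{b\in D_j}\langle\hat q,b\rangle$ is within $\tau_j/4$ of $\gamma\Delta(a)$. Step 4 therefore keeps all points of gap at most $\tau_j/2$ and none of gap above $2\tau_j$. This is (10) at $j+1$.

**Step 2 succeeds through stage $j^*$.** Fix $j\le j^*$ and $i\in I$. If $z_{ij}<20$, then $x_{ij}\le L$ by (11). Otherwise, Lemma 1(a) with $s=5/z_{ij}$ gives $B_i(s)\ge3\tau_j$, so
$$M_i(\delta)\ge\frac{z_{ij}^2}{25}\log\frac{3\tau_j}\delta\ge\frac{\ell_jz_{ij}^2}{50}.$$
In both cases $x_{ij}\le L+1000\kappa M_i(\delta)$.

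By Lemma 1(c), some plan $b$ has $Vb\ge\lambda M(\delta)$ and $\Delta(b)\le\delta$. Let $t=\sum_{i\notin I}b_i$. By (1) and (8), $t\le\delta\le1/2$. Zero the coordinates of $b$ outside $I$ and divide by $1-t$. By the Lipschitz property the result $b'$ is a plan, and
$$\langle q,b'\rangle\le\frac{1+\delta-2t}{1-t}\le1+\delta.$$
Thus $b'\in A\cap D_j$ by (10). Also $T\tilde vb_i'/20\ge1000\kappa M_i(\delta)$ for $i\in I$, so $b'$ passes the test in Step 2.

The sets $D_j$ are nested. Hence, if the Commit Phase is reached, its plan has gap at most $4\tau_{j^*}$.

**Regret from Commit.** Now work on $G$. Let $a$ be the last recorded plan. Since $a\in D_0$, we have $\langle q,a\rangle\le4$. Before the Commit Phase, arm $i\in I$ receives at most $n_0+1+(L+T\tilde va_i/20)/\tilde\mu_i$ pulls. Its reward up to then is at most $Va_i/12+y_i$, where $y_i=2n_0\mu_i+2L$ satisfies $q_iy_i\le14L$.

Let $U_I$ be the final reward vector with the coordinates outside $I$ zeroed. Arms outside $I$ receive $n_0$ pulls each, so on $G$ we have $|\langle q,U_I\rangle-V|\le\eta V+CL$. In particular,
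$$V/2\le\langle q,U_I\rangle\le2V.$$
The bounds $U_i\le Va_i/12+y_i$ cannot all hold at time $T$, because they would give $\langle q,U_I\rangle\le V/3+14KL<V/2$. So the Commit Phase is reached.

Let $\theta=\min_{i:a_i>0}U_i/a_i$ at time $T$. As in Appendix A.1, tracking gives $U_i\le\max(\theta,V/12)\,a_i+y_i$ for $i\in I$. The same contradiction shows that $\theta>V/12$. Also $\theta\le f(U_I)\le2V$. Therefore
$$\langle q,U_I\rangle-f(U)\le\theta\Delta(a)+14KL\le8V\tau_{j^*}+14KL.$$

**Total regret.** By Wald's identity, $V-\mathbb Ef(U)$ is the expectation of
$$\sum_{i:q_i\le5}q_iU_i+\sum_{i:q_i>5}vN_i-f(U).$$
This variable never exceeds $5T$. On $G$, each arm outside $I$ contributes at most $3L$ to it. Using (9), we conclude that
$$V-\mathbb Ef(U)\le5+CL+24V\delta\le C(R+\log T).\qquad∎$$

### C.2. Upper bounds in Theorem 3

If $P$ has one vertex, that vertex is optimal in every instance, and Proposition 1 applies.

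Otherwise, fix an instance. Let $\Delta_i$ be the smallest gap of a vertex that uses arm $i$, or $\infty$ if there is none. If $q_i<2$, Lemma 1(b) gives
$$B_i(s)\le\max_{g\text{ vertex}}\big(sq_ig_i-\Delta(g)\big)\le(Cs-\Delta_i)^+.$$
So only $s\ge\Delta_i/C$ contributes to $M_i$. Using $B_i(s)\le s$ and $R/V\ge R/T$, we obtain for $R\ge1$
$$M_i(R/V)\le\min\Big\{\frac{T^2}{R^2},\ \frac{C\log T}{\Delta_i^2},\ \frac{CT}{R\Delta_i}\Big\},\qquad\frac{M_i(R/V)}V\le\frac T{R^2}.\tag{12}$$

**Lemma 2.** *Suppose that all flags of length $n\le K$ are bridged. Given thresholds $0\le t_1\le\dots\le t_n$, let $t(i)$ be the smallest threshold that is at least $\Delta_i$, or $1$ if there is none. Let $x\in[0,c]^K$ vanish wherever $q_i\ge2$. Then some plan $b\ge x$ has $\Delta(b)\le C\sum_ix_it(i)$. The constants depend only on $f$.*

*Proof.* Let $a$ be an optimal vertex. Let $H_j$ be the smallest face of $P$, possibly unbounded, containing all vertices of gap at most $t_j$. The barycenter of these vertices has gap at most $t_j$ and lies in the relative interior of $H_j$. For any $g\in H_j$, it can therefore be written as $\omega g+(1-\omega)g'$ with $g'\in P$ and $\omega>0$. This gives $\Delta(g)\le t_j/\omega$.

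There are finitely many possible barycenters, vertices and points $a+e_i$. Hence every vertex of $H_j$ has gap at most $Ct_j$, and $q_i\le Ct_j$ whenever $e_i$ is a recession direction of $H_j$.

Put $F_0=\{a\}$, and let $F_j$ be a maximal bounded face of $H_j$ containing $F_{j-1}$. We claim that if a vertex of $H_j$ uses arm $i$, and $e_i$ is not a recession direction of $H_j$, then $F_j$ uses arm $i$.

Suppose not. Let $w$ be a positive vector whose set of minimizers on $P$ is $F_j$, and minimize $\langle w-\gamma e_i,\cdot\rangle$ over $H_j$. The recession cone of $H_j$ is generated by unit vectors other than $e_i$, so for every $\gamma$ the minimizers form a bounded face. Increase $\gamma$ from zero until a vertex outside $F_j$ first ties with $F_j$. This happens because some vertex of $H_j$ uses arm $i$. The minimizers then form a bounded face strictly containing $F_j$, a contradiction.

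Let $b^1,\dots,b^n$ bridge the flag $a,F_1,\dots,F_n$. We fix one bridge in advance for each of the finitely many flags, so their positive coordinates are bounded below. Note that $\Delta(b^j)\le Ct_j$.

Let $j(i)$ be the least index with $\Delta_i\le t_{j(i)}$, if one exists. Let $Q$ be the set of arms for which $j(i)$ exists and $e_i$ is not a recession direction of $H_{j(i)}$. For $i\in Q$ the claim gives $b_i^{j(i)}>0$, and we put $\omega_i=x_i/b_i^{j(i)}$. If $c$ is small, then $\sum_{i\in Q}\omega_i\le1$, and
$$b=\Big(1-\sum_{i\in Q}\omega_i\Big)a+\sum_{i\in Q}\omega_ib^{j(i)}+\sum_{i\notin Q}x_ie_i$$
is a plan dominating $x$. The term for arm $i$ adds at most $Cx_it(i)$ to its gap. ∎

We apply Lemma 2 with $x=M(R/V)/V$. By (12), this is allowed once $R/\sqrt T$ is large.

**Infinite depth.** Use the finite values $\Delta_i$ as thresholds. By (12), $V\Delta(b)\le CT/R$. So a large multiple of $\sqrt T$ is affordable.

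**Depth $k$.** Use $R$ and the thresholds $t_1,\dots,t_{k-1}$ from (3), (5) and (6), and recall that $t_k=1$. If $t(i)=t_1$, then $M_it(i)\le t_1T^2/R^2=\beta R$. If $t(i)=t_{j+1}$ with $j\ge1$, then $\Delta_i>t_j$, so
$$M_it(i)\le Ct_{j+1}\,t_j^{-2}\log T=C\beta R.$$
Thus $V\Delta(b)\le C\beta R$, and $R$ is affordable when $\beta$ is a small constant and $T$ is large.

In both cases Theorem 2 completes the proof. ∎

### C.3. Upper bound in Theorem 4 for $p<1$

As in Appendix B.3, $f(u)\le\langle q,u\rangle$, so no policy earns more than $V\le CT$. We may assume $V\ge1$ and $T\ge2K$. Always pull an arm with the smallest current index $N_i/(1+U_i)^p$.

Let $Z\ge1$ be the smallest number such that
$$|S_i(n)-n\mu_i|\le Z(1+n\mu_i)^{1-p/2}\quad\text{for all }i,n.$$
Apply the maximal Bernstein inequality on each range $2^l\le1+n\mu_i<2^{l+1}$. For $z\ge1$ this gives $\mathbb P(Z>z)\le2K\sum_{l\ge0}\exp(-cz2^{l(1-p)})$. So every moment of $Z$ is bounded uniformly over instances. Write $X\lesssim Y$ for $X\le CZ^CY$.

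**The outcome is close to an optimal ray.** Let $\theta>0$ be the largest index at which a pull is made, and put $u_i=(\theta\mu_i)^{1/(1-p)}$. We claim that
$$|U_i-u_i|\lesssim(1+u_i)^{1-p/2}.\tag{13}$$

For the upper bound, consider the last pull of arm $i$. Put $x=(N_i-1)\mu_i$ and $y=1+S_i(N_i-1)\ge U_i$. The index was at most $\theta$, so
$$x\le u_i^{1-p}y^p\le(1-p)u_i+py.$$
Since $|y-x|\lesssim(1+x)^{1-p/2}$, we get $x-u_i\lesssim(1+x)^{1-p/2}$. This gives $1+x\lesssim1+u_i$, and then $U_i-u_i\lesssim(1+u_i)^{1-p/2}$.

For the lower bound, consider a time just before a pull at index $\theta$. Let arm $i$ have $n_i$ pulls then, and put $x=n_i\mu_i$ and $y=1+S_i(n_i)\le1+U_i$. Its index is at least $\theta$, so $(u_i/y)^{1-p}\le x/y$. The definition of $Z$ gives $1+x\lesssim y$, and hence $x/y-1\lesssim y^{-p/2}$. Thus $u_i/y-1\lesssim y^{-p/2}$. This proves (13), and also $u_i\lesssim1+S_i(n_i)$.

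**The scale is correct.** Put $H=f(u)$. Direct computation gives $\theta v=H^{1-p}$ and $q_i=(H/u_i)^{1-p}$. The index inequalities above give
$$\theta H^p\lesssim\theta\sum_i(1+S_i(n_i))^p\le T,\qquad T/2\le\theta\sum_i(1+U_i)^p\lesssim\theta(1+H^p).$$
Multiplying by $v$ yields $H\lesssim V\lesssim H^{1-p}+H$. Since $V\ge1$, also $V\lesssim H$.

Call arm $i$ *large* if $Vq_i^{-1/(1-p)}\ge1$, and *small* otherwise. This classification is deterministic. Large arms have $1\lesssim u_i$, and small arms have $u_i\lesssim1$.

**Regret.** By Wald's identity, $V-\mathbb Ef(U)$ is the expectation of
$$\sum_{i\text{ large}}q_iU_i+\sum_{i\text{ small}}vN_i-f(U).$$
Convexity of $t\mapsto t^{1/p}$ gives
$$f(U)\ge H^{1-p}\sum_i\Big(u_i^p+\frac{U_i^p-u_i^p}p\Big).$$
With $t=U_i/u_i$, a large arm therefore contributes at most
$$H^{1-p}u_i^p\Big(t-1-\frac{t^p-1}p\Big)\le CH^{1-p}u_i^{p-2}(U_i-u_i)^2\lesssim H^{1-p},$$
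by (13). Since $N_i\le1+\theta(1+U_i)^p$, a small arm contributes at most
$$v+H^{1-p}\big((1+U_i)^p+u_i^p/p\big)\lesssim1+H^{1-p}.$$
Using $H\lesssim V$ and taking expectations bounds the regret by $CT^{1-p}$. ∎

## D. Auxiliary results

### D.1. Proof of Proposition 2

The value $f_k(u)$ is the maximum of $\sum_j|Q_j|\min_{i\in Q_j}u_i$ over families of at most $k$ disjoint nonempty sets of arms. So $f_k$ is a piecewise linear objective, up to scaling. Since $f_k(e_i)=1$ and $f_k(u)\le\|u\|_1$, the bounded faces of $P$ are the faces of the unit simplex. A point of the simplex lies in $A$ exactly when it has at most $k$ distinct nonzero coordinates.

A flag of length $n<k$ is bridged by the barycenters of its faces, because the resulting convex combinations take at most $n+1$ distinct nonzero values.

Now consider the flag with vertex $e_1$ and $F_j=\mathrm{conv}\{e_1,\dots,e_{j+1}\}$ for $j\le k$. Let each $b^j\in F_j$ use all the arms of $F_j$. As $t\downarrow0$, coordinate $j+1$ of $e_1+\sum_lt^lb^l$ has exact order $t^j$, for $0\le j\le k$. For small $t$ the normalized point thus has $k+1$ distinct nonzero coordinates and lies outside $A$. This flag is unbridged, so the depth is $k$.

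For the sum of the $m$ largest totals, the unit simplex is a bounded face of $P$. For the $m$-th largest total, the convex hull of the indicator vectors of the $m$-element sets is a bounded face. In both cases the face uses all $K$ arms, while the plans in it use at most $m<K$. Hence the depth is $1$. ∎

### D.2. Proof of Corollary 1

By Theorems 1 and 2, it suffices to bound $\Phi_T$. Write $\delta=R/V$ and $M=M(\delta)$, and let $a^*$ be an optimal plan.

**Part 1.** By Lemma 1(b), the plan $b=a^*+M/V$ has $V\Delta(b)=\langle q,M\rangle\le2KT^2/R^2$. Thus $\Phi_T\le(2K)^{1/3}T^{2/3}$.

**Part 2.** Here $A$ is convex. For each $i$ with $M_i>0$, let $s$ attain the supremum defining $M_i$, and let the plan $b^i$ attain $h(q-sq_ie_i)$. Lemma 1(b) gives $q_i<2$, $sM_i\le1/\delta$ and $sq_ib_i^i\ge\delta+\Delta(b^i)$. Hence
$$\omega_i:=\frac{M_i}{Vb_i^i}\le\frac2{R(\delta+\Delta(b^i))}.$$
For $R=\sqrt{2KT}$ these weights sum to at most $1$. Mix the plans $b^i$ with these weights and put the remaining weight on $a^*$. The result $b$ has $Vb\ge M$ and $V\Delta(b)\le2KT/R=R$.

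**Part 3.** Take $q_i=f(e_i)$. The triangle inequality gives $h(q)=1$, and we use the instance of Lemma 1(d). All the plans $e_i/q_i$ are optimal, so $B_i(s)\ge s$. Hence $M_i\ge(e\delta)^{-2}$ for every $i$ when $e\delta\le1/4$.

The function $g(u)=\langle q,u\rangle-f(u)$ is nonnegative, homogeneous and superadditive, and therefore nondecreasing. It is not identically zero, so $g(1,\dots,1)>0$. Any witness $b$ satisfies
$$R\ge V\Delta(b)\ge g(Vb)\ge cT^2/R^2.$$
So a small multiple of $T^{2/3}$ is not affordable. Part 1 gives the upper bound.

**Part 4.** Define $\Phi_T^\circ$ for real $T$ as in Definition 1, with $M_i$ replaced by
$$M_i^\circ(\delta)=\sup\{s^{-2}:\ 0<s\le1/4,\ B_i(s)\ge\delta\},\qquad\sup\emptyset=0.$$
Then $M^\circ(e\delta)\le M(\delta)\le M^\circ(\delta)\log^+(1/\delta)$. The first inequality gives $\Phi_T^\circ\le e\Phi_T$. Lemma 1(c) holds for $\Phi_T^\circ$ and $M^\circ$ with the same proof. Using it with $\lambda=\log T$, the second inequality gives $\Phi_T\le(1+\Phi_T^\circ)\log T$ for $T\ge3$.

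By the Tarski–Seidenberg theorem, $1+\Phi_T^\circ$ is a semialgebraic function of $T$. A positive semialgebraic function of one variable is asymptotic to $cT^\alpha$ for some rational $\alpha$. Here $\alpha\ge0$, and $\alpha\le2/3$ by Part 1. ∎
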